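# Oversmoothing Bounds for Histograms at Every Sample Size

Claude

*Autonomous unpublished manuscript*

A histogram with a uniformly random origin, whose bin width minimizes the exact integrated mean squared error, needs on average at least $(n+1)^{1/3}$ bins to cover the support of the density. This holds for every sample size $n$ and every square-integrable density. For large $n$ the bound is sharp to within one bin, even among infinitely differentiable densities. Nearly the same bound holds for the mean number of nonempty bins. The familiar bound $(2n)^{1/3}$ holds asymptotically for each fixed square-integrable density, but not uniformly.

KEY WORDS: Histogram; Bin width; Maximal smoothing; Exact integrated mean squared error.

## 1. INTRODUCTION

The best bin width for a histogram depends on the unknown density, but it can be bounded using very little information. Terrell and Scott (1985) showed that the asymptotically optimal histogram of a smooth density has at least $(2n)^{1/3}$ bins. Terrell (1990) developed this idea into the maximal smoothing principle (see also Scott 1992). These results concern the minimizer of an asymptotic approximation to the error, so they give no guarantee at a stated sample size. Finite-sample work on kernel estimators includes exact calculations for normal mixtures (Marron and Wand 1992) and upper bounds on the error itself (Hjort and Ushakov 1999). We know of no earlier distribution-free bound on the exactly optimal bin width.

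This article gives such a bound for the histogram with a random origin, assuming only that the density is square integrable. For large samples, it determines the least possible number of bins to within one. The answer is about $n^{1/3}$ rather than $(2n)^{1/3}$. The theorem of Terrell and Scott is recovered, without its smoothness conditions, when the density is held fixed and $n$ grows.

## 2. EXACTLY OPTIMAL HISTOGRAMS

For a real square-integrable function $w$, write

$$R(w)=\int w^2,\qquad \gamma_w(x)=\int w(t)w(t+x)\,dt,\qquad w_r(x)=r^{-1}w(x/r).$$

Let $\tilde w(t)=\int e^{itx}w(x)\,dx$, and let $|S|$ be the Lebesgue measure of a set $S$. Throughout, $X_1,\ldots,X_n$ is a random sample from a density $f$ with $R(f)<\infty$, and $N=n+1$. If $R(f)$ were infinite, every histogram would have infinite squared error.

The histogram $\hat f$ with bin width $h$ is built on the mesh $h(U+j)$, $j\in\mathbb Z$, where $U$ is uniform on $(0,1)$ and independent of the data. Terrell and Scott (1985, Sec. 6) chose the origin in this way in their simulations. Some such convention is needed: if the mesh may be fitted to the support, a single bin estimates a uniform density without error for every $n$.

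Let $\mathrm{IMSE}(h)=E\int(\hat f-f)^2$, the expectation being over both the sample and $U$. Given a mesh with bin probabilities $p_j$, the binomial moments give the conditional error

$$R(f)+\frac1{nh}-\frac{N}{nh}\sum_jp_j^2 .$$

The mean of $\sum p_j^2$ is the probability that two independent observations share a bin, which is $E(1-|X_1-X_2|/h)_+$. Therefore

$$\mathrm{IMSE}(h)=R(f)-\frac Nn\,\Phi_f(h),\qquad \Phi_f(h)=A_f(h)-\frac1{Nh},\tag{2.1}$$

where

$$A_f(h)=\int\Lambda_h(x)\gamma_f(x)\,dx=\int s(ht/2)^2\,\mu(dt).\tag{2.2}$$

Here $\Lambda(x)=(1-|x|)_+$, $s(y)=(\sin y)/y$, and $\mu(dt)=|\tilde f(t)|^2dt/(2\pi)$. Formulas of this kind are well known. Koyama and Shinomoto (2004) and Shimazaki and Shinomoto (2007) used the autocorrelation form for Poisson processes.

Call $h$ *optimal* if it minimizes (2.1), that is, if it maximizes $\Phi_f$ over $(0,\infty)$. An optimal width exists, because $\Phi_f$ is continuous, $\Phi_f(h)\to-\infty$ as $h\to0$, and $h\Phi_f(h)\to1-1/N>0$ as $h\to\infty$. Uniqueness is not assumed.

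We count bins in two ways. Let $B$ be the mean number of bins of positive probability, and let $B^*$ be the mean number of bins that contain an observation. Put $p(x)=\int_{x-h/2}^{x+h/2}f$. The bin centers form a uniformly shifted lattice, so

$$B=\frac{|\{p>0\}|}{h},\qquad B^*=\frac1h\int\left[1-\{1-p(x)\}^n\right]dx.\tag{2.3}$$

Always $B^*\le B$. If $f$ vanishes outside an interval of length $D$, then $B\le1+D/h$.

## 3. BOUNDS ON MEAN NUMBERS OF BINS

Scott (1979) and Freedman and Diaconis (1981) found the asymptotically optimal width $h_0=\{6/(nR(f'))\}^{1/3}$ for smooth $f$. Terrell and Scott (1985) showed that $R(f')\ge12/D^3$ when $f$ vanishes outside an interval of length $D$, and hence that $D/h_0\ge(2n)^{1/3}$. For the exact optimum we have the following theorem.

**Theorem 1.** For every $n\ge1$, every square-integrable density, and every optimal bin width,

(a) $B\ge(n+1)^{1/3}$;

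(b) $B^*\ge(n+1)^{1/3}-(n+1)^{-1/3}$.

Part (a) gives $h\le D/\{(n+1)^{1/3}-1\}$ for a density that vanishes outside an interval of length $D$. Part (b) remains informative for unbounded support, however heavy the tails. For large $n$, neither bound can be raised by a whole bin.

**Theorem 2.** For every sufficiently large $n$ there is a compactly supported density, infinitely differentiable on the real line, for which every optimal bin width gives

$$B^*\le B<(n+1)^{1/3}+0.95 .$$

Thus the exact optimum may use about 20% fewer bins than $(2n)^{1/3}$, at arbitrarily large sample sizes, for densities that meet the smoothness conditions of Terrell and Scott. This does not contradict their theorem, since the density in Theorem 2 depends on $n$. For a fixed density their constant is correct, and it requires no smoothness.

**Theorem 3.** Fix a square-integrable density and choose an optimal width for each $n$. Then

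$$\liminf_{n\to\infty}\frac{B^*}{(2n)^{1/3}}\ge1 .$$

Equality holds if and only if, up to location and scale, the density is almost everywhere equal to $K(x)=\frac32(1-4x^2)_+$.

## 4. DENSITIES WITH BOUNDED SUPPORT

The main step is to compare an optimal width with a suitable average of all smaller widths. The difference in error is a perfect square in the Fourier domain. Neither lemma of this section requires bounded support.

**Lemma 1.** If $h$ is optimal, then the density $q=f*K_h$ satisfies

$$R(q')\le\frac{12}{Nh^3}.\tag{4.1}$$

*Proof.* We have $\tilde K(2y)=3(\sin y-y\cos y)/y^3$. Differentiation verifies that

$$\int_0^y4v\sin^2v\,dv=y^2-y\sin2y+\sin^2y .$$

Subtracting $y^2\sin^2y$ and dividing by $y^4$ gives

$$\int_0^14u^3s(uy)^2\,du-s(y)^2=\frac{(\sin y-y\cos y)^2}{y^4}=\frac{y^2}{9}\tilde K(2y)^2 .$$

Put $y=ht/2$ and integrate with respect to $\mu$. The function $q$ is absolutely continuous with derivative $f*(K_h)'$, so Parseval's identity gives

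$$\int_0^14u^3\{A_f(uh)-A_f(h)\}\,du=\frac{h^2}{36}R(q').$$

Since $\Phi_f(uh)\le\Phi_f(h)$ for all $u$, the left side is at most

$$\frac1{Nh}\int_0^14u^3\left(\frac1u-1\right)du=\frac1{3Nh}.$$

This proves (4.1). ∎

The next lemma is the inequality of Terrell and Scott, stated for a support that need not be an interval.

**Lemma 2.** Let $w\ge0$ be integrable and locally absolutely continuous, with $R(w')<\infty$ and $0<L=|\{w>0\}|<\infty$. Then

$$12\left(\int w\right)^2\le L^3R(w').$$

Equality holds only for multiples of translates of $K_L$.

*Proof.* The open set $\{w>0\}$ is a disjoint union of intervals $J_i$, with lengths $\ell_i$ and midpoints $x_i$. The function $w$ vanishes at their endpoints. By integration by parts and the Cauchy–Schwarz inequality,

$$\int w=-\sum_i\int_{J_i}(x-x_i)w'(x)\,dx\le\left(\sum_i\frac{\ell_i^3}{12}\right)^{1/2}R(w')^{1/2}.$$

Now use $\sum\ell_i^3\le L^3$. Equality requires a single interval, on which $w'$ is proportional to $x-x_1$. ∎

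*Proof of Theorem 1(a).* We may assume that $B<\infty$. Since $K$ is positive exactly on $(-\frac12,\frac12)$, the set $\{q>0\}$ equals $\{p>0\}$, which has measure $hB$. The two lemmas give

$$12\le(hB)^3R(q')\le12B^3/N .\qquad∎$$

## 5. DENSITIES WITH ARBITRARY SUPPORT

To count nonempty bins, we apply Lemma 2 at every level of $q$.

*Proof of Theorem 1(b).* Rescale so that $h=1$, and put $k=N^{1/3}$. Since $K\le\frac32$, we have $q\le\frac32p$. Let $T$ be $\frac32$ times the minimum of $n$ independent uniform variables on $(0,1)$. Then $T$ has a nonincreasing density on $(0,\infty)$, its mean is $3/(2N)$, and

$$1-\{1-p(x)\}^n=\Pr\{T<\tfrac32p(x)\}\ge\Pr\{T<q(x)\}.$$

With $L(t)=|\{q>t\}|$, it follows from (2.3) that $B^*\ge E\,L(T)$.

Let $m(t)=\int(q-t)_+=\int_t^\infty L(u)\,du$, so that $m(0)=1$. The function $(q-t)_+$ has derivative $q'1_{\{q>t\}}$ almost everywhere. For $t>0$, Lemmas 1 and 2 therefore give $L(t)\ge k\,m(t)^{2/3}$.

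Since $m'=-L$, we have $(m^{1/3})'\le-k/3$ almost everywhere on $\{m>0\}$. Hence $m(t)\le(1-kt/3)_+^3$. Equivalently,

$$\int_0^tL(u)\,du\ge\int_0^tL_0(u)\,du\quad\text{for all }t>0,$$

where $L_0(u)=k(1-ku/3)_+^2$.

A nonincreasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,t)$. Thus $E\,L(T)\ge E\,L_0(T)$. Finally, $L_0(u)\ge k(1-2ku/3)$, and so

$$B^*\ge k\left(1-\frac kN\right)=k-\frac1k .\qquad∎$$

*Proof of Theorem 3.* Let $h_n$ be the chosen widths, and put

$$\Delta(h)=R(f)-A_f(h)=\int\{1-s(ht/2)^2\}\,\mu(dt).$$

This function is continuous and positive on $(0,\infty)$. It tends to $0$ at zero and to $R(f)$ at infinity. The width $h_n$ minimizes $\Delta(h)+1/(Nh)$, and the minimum tends to zero, as the choice $h=N^{-1/2}$ shows. Hence $h_n\to0$ and $nh_n\to\infty$.

Let $Q=\int t^2\mu(dt)\in(0,\infty]$. We claim that

$$nh_n^3\to6/Q.\tag{5.1}$$

If $Q=\infty$, Fatou's lemma gives $R(q')=\int t^2\tilde K(h_nt)^2\mu(dt)\to\infty$, and (5.1) follows from Lemma 1.

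If $Q<\infty$, the classical argument applies. The density has a locally absolutely continuous version with $R(f')=Q$. Since $0\le1-s(y)^2\le y^2/3$, dominated convergence gives $\Delta(h)/h^2\to Q/12$ as $h\to0$. Write $h_n=\rho_n\{6/(NQ)\}^{1/3}$. Comparison with the width $\{6/(NQ)\}^{1/3}$ yields

$$\{1+o(1)\}\rho_n^2+2/\rho_n\le3+o(1).$$

This forces $\rho_n\to1$ and proves (5.1).

By Lebesgue's differentiation theorem, $p(x)/h_n\to f(x)$ almost everywhere. Thus $np(x)\to\infty$ almost everywhere on $\{f>0\}$. Fatou's lemma in (2.3) gives $\liminf h_nB^*\ge|\{f>0\}|$. With (5.1),

$$\liminf\frac{(B^*)^3}{2n}\ge\frac{|\{f>0\}|^3\,Q}{12}.$$

If the right side is finite, Lemma 2 shows that it is at least 1, with equality only for a translate of some $K_D$. For that density, $B^*\le1+D/h_n$ and (5.1) show that the limit is exactly 1. ∎

## 6. SHARPNESS OF THE BOUNDS

The construction is suggested by the proof of Lemma 1. Equality there requires all smaller widths to be as good as $h$. We shall nearly achieve this at $h=1$ by adding a small ripple to a smooth density. The frequencies of the ripple are zeros of $\tilde K$, so it changes the error while hardly changing $q$.

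Fix an even, infinitely differentiable density $\psi$ that vanishes outside $[-\frac12,\frac12]$, and put $\phi=\psi*\psi$. In this section $D\to\infty$ and $\varepsilon=D^{-3/2}$.

**Lemma 3.** For all large $D$ there are a constant $C_D$ and an odd continuous function $v$, vanishing outside $[-D/4,D/4]$, such that $\sup|v|=O(D^{3/8})$ and

$$\gamma_v(x)=C_D+\phi_\varepsilon(x)+6x^2+O(D^{-2})\tag{6.1}$$

uniformly for $|x|\le1-\varepsilon$.

Appendix B contains the proof. The next lemma describes the effect of adding the ripple.

**Lemma 4.** Let $g$ be a fixed even continuous density that vanishes outside $[-\frac12,\frac12]$ and is positive on $[-\frac14,\frac14]$. Let $D$ depend on $n$, with $D^3/N$ bounded away from zero and infinity. Put

$$P(h)=h^2+NA_{g_D}(h).$$

Suppose that, for some $c>0$ and all large $n$,

$$\sup_{0<h\le1/3}P(h)\le P(\tfrac13)+O(D^{-2}),\qquad \inf_{1/3\le h\le1}P'(h)\ge c/D.\tag{6.2}$$

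Then for all large $n$ there is an infinitely differentiable density, vanishing outside $[-D/2,D/2]$, all of whose optimal widths exceed $1-2\varepsilon$. Its variance exceeds that of $g_D$ by at most 1.

*Proof.* Put $f=g_D+N^{-1/2}v$. The second term is $O(D^{-9/8})$, while $g_D$ is at least a constant multiple of $1/D$ on $[-D/4,D/4]$. Hence $f\ge0$ for large $n$.

Since $v$ is odd, $f$ integrates to 1 and has the same second moment as $g_D$. Its variance is therefore no larger than that of $g_D$. Since $g_D$ is even and $v$ is odd, the two cross terms in $\gamma_f$ cancel, and $\gamma_f=\gamma_{g_D}+\gamma_v/N$.

Note that

$$\int\Lambda_h(x)|x|^j\,dx=\frac{2h^j}{(j+1)(j+2)}.\tag{6.3}$$

For $0<h\le1-\varepsilon$, equations (2.1), (2.2), and (6.1) give

$$N\Phi_f(h)=C_D+I(h)+P(h)+e(h).$$

Here

$$I(h)=\int\Lambda_h\phi_\varepsilon-\frac1h=-\int\min\left(\frac{|x|}{h^2},\frac1h\right)\phi_\varepsilon(x)\,dx$$

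is nondecreasing, and $e(h)$ is the integral of $\Lambda_h$ against the remainder in (6.1). Uniformly in $h$, we have $e(h)=O(D^{-2})$. Since $|\partial\Lambda_h(x)/\partial h|\le h^{-2}$ for $|x|<h$, we also have $e'(h)=O(D^{-2})$ for $h\ge\frac13$.

By (6.2), for large $n$ all difference quotients of $N\Phi_f$ on $[\frac13,1-\varepsilon]$ are at least $c/(2D)$. On $(0,\frac13]$,

$$N\Phi_f(h)\le N\Phi_f(\tfrac13)+O(D^{-2})\le N\Phi_f(\tfrac12).$$

Therefore

$$\sup_{0<h\le1-2\varepsilon}\Phi_f(h)=\Phi_f(1-2\varepsilon)<\Phi_f(1-\varepsilon).\tag{6.4}$$

Now fix $n$. By contracting $f$ slightly and convolving with a narrow smooth kernel, we obtain infinitely differentiable densities $f^\circ$ that vanish outside $[-D/2,D/2]$ and approach $f$ in $L^2$. Their variances approach that of $f$. Moreover,

$$\sup_h|\Phi_{f^\circ}(h)-\Phi_f(h)|\le\sup_x|\gamma_{f^\circ}(x)-\gamma_f(x)|\le\|f^\circ-f\|_2(\|f^\circ\|_2+\|f\|_2).$$

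By the strict inequality in (6.4), no width $h\le1-2\varepsilon$ is optimal for $f^\circ$ once $f^\circ$ is close enough to $f$. ∎

*Proof of Theorem 2.* Take $g=K$, and define $D>0$ by $N=D^3+D^2/5$. Direct integration gives

$$\gamma_K(x)=\tfrac65\left(1-5x^2+5|x|^3-|x|^5\right),\qquad|x|\le1 .$$

By (6.3), for $h\le D$,

$$A_{K_D}(h)=\frac6{5D}-\frac{h^2}{D^3}+\frac{3h^3}{5D^4}-\frac{2h^5}{35D^6}.$$

Thus on $(0,1]$,

$$P(h)=\frac{6N}{5D}+\frac{3h^3-h^2}{5D}+O(D^{-2}),$$

where the remainder is a polynomial of degree five with coefficients $O(D^{-2})$.

The function $3h^3-h^2$ is nonpositive on $(0,\frac13]$ and vanishes at $\frac13$. Its derivative is at least $\frac13$ on $[\frac13,1]$. Hence (6.2) holds.

Since $N^{1/3}=D+\frac1{15}+o(1)$, every optimal width for the density of Lemma 4 gives

$$B\le1+\frac D{1-2\varepsilon}=1+D+O(D^{-1/2})=N^{1/3}+\frac{14}{15}+o(1).$$

The theorem follows because $14/15<0.95$. ∎

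## 7. APPLICATIONS

In practice the bins are laid over the sample range $W=\max X_i-\min X_i$. Terrell and Scott (1985, Sec. 5) supported this practice by a limiting argument, and Theorem 1(b) supplies an exact counterpart. Given the data, the mean number of bins that meet $[\min X_i,\max X_i]$ is $1+W/h$. Thus $B^*\le1+E(W)/h$. For every square-integrable density and every $n\ge4$, each optimal width therefore satisfies

$$h\le\frac{E(W)}{N^{1/3}-N^{-1/3}-1}.\tag{7.1}$$

The bound involves the expected range. Replacing it with the observed range gives an unbiased estimate of the bound when $E(W)$ is finite.

At $n=283$, the sample size in the example of Terrell and Scott, their rule gives 8.3 bins. Theorem 1(b) guarantees that the optimal histogram has on average more than 6.4 nonempty bins. For $n\ge2{,}000$, the bound in Theorem 1(b) exceeds the $1+\log_2n$ bins proposed by Sturges (1926). From that sample size on, Sturges's count is below the optimal mean count for every square-integrable density.

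## 8. BIN WIDTHS AND THE STANDARD DEVIATION

Lemma 1 may be combined with other measures of scale. Terrell (1990) showed that $h_0\le3.729\,\sigma n^{-1/3}$ for a smooth density with standard deviation $\sigma$. For the exact optimum, the best constant is larger by the factor $2^{1/3}$. Put

$$\kappa=(4\cdot7^{5/2}/5)^{1/3}=4.698\ldots$$

**Theorem 4.** For every $n\ge1$ and every square-integrable density with finite variance $\sigma^2$, each optimal width satisfies

$$h\le\frac{\kappa\sigma}{\{(n+1)^{2/3}-\kappa^2/20\}^{1/2}}.\tag{8.1}$$

There is a sequence of compactly supported, infinitely differentiable densities, one for each large $n$, whose optimal widths satisfy $n^{1/3}h/\sigma\to\kappa$.

*Proof.* We first recall Terrell's inequality. An absolutely continuous density $q$ with variance $\tau^2$ and $R(q')<\infty$ satisfies

$$\tau^3R(q')\ge15/7^{5/2}=12/\kappa^3,\tag{8.2}$$

with equality for the biweight density $\beta(x)=\frac{15}{16}(1-x^2)_+^2$. To verify it, standardize $q$ to have mean 0 and variance $\frac17$, as $\beta$ does. Then

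$$\int\beta'q'=\frac{15}4\int_{-1}^1(1-3x^2)q(x)\,dx\ge\frac{15}4\left(1-\frac37\right)=\frac{15}7=R(\beta'),$$

and the Cauchy–Schwarz inequality gives $R(q')\ge R(\beta')$.

The density $q=f*K_h$ has variance $\sigma^2+h^2/20$. Lemma 1 and (8.2) give

$$N^{2/3}h^2\le\kappa^2(\sigma^2+h^2/20).$$

Since $\kappa^2/20<1.11<2^{2/3}$, this rearranges to (8.1).

For sharpness, take $g=\beta_{1/2}$, with variance $\sigma_g^2$, and define $D>1$ by $NR(g')=12D^2(D-1)$. We have $|s(y)|\le1$ and $|s'(y)|\le|y|/3$. Differentiating (2.2) therefore gives $|A_{g_D}'(h)|\le hR(g')/(6D^3)$. Hence $P'(h)\ge2h/D$ for all $h>0$, and (6.2) holds. The densities of Lemma 4 satisfy

$$\frac{Nh^3}{\sigma^3}\ge\frac{N(1-2\varepsilon)^3}{(D^2\sigma_g^2+1)^{3/2}}\longrightarrow\frac{12}{\sigma_g^3R(g')}=\kappa^3 .$$

Together with (8.1), this proves the last assertion. ∎

## 9. CONCLUSIONS

The method of oversmoothing bounds the roughness $R(f')$ from below and inserts the bound into the asymptotic relation $nh^3R(f')=6$. For the histogram with a random origin, that relation can be replaced by the exact inequality

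$$(n+1)h^3R\{(f*K_h)'\}\le12,$$

which holds at every optimal width for every square-integrable density. Theorems 2 and 4 show that the change from 6 to 12 is unavoidable, whether scale is measured by the length of the support or by the standard deviation.

The identity behind Lemma 1 is special to the univariate histogram. We have not determined the corresponding constants for the frequency polygon or for histograms in several variables.

## APPENDIX A: A TRIGONOMETRIC SERIES

Let $y_1<y_2<\cdots$ be the positive roots of $\tan y=y$, so that $j\pi<y_j<j\pi+\pi/2$. Put $c_j=2(1+y_j^{-2})$. Then

$$\sum_{j\ge1}c_j\frac{\sin^2(y_jx)}{y_j^2}=|x|-\frac95x^2+x^4,\qquad|x|\le1.\tag{A.1}$$

This is a quadrature formula with nodes at the zeros of a Bessel function, of the type studied by Frappier and Olivier (1993), Grozev and Rahman (1995), and Ben Ghanem and Frappier (1999). We include a proof by residues.

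Fix $|x|\le1$, and let

$$G(z)=\frac{\sin^2(xz)}{z^2},\qquad H(z)=\frac{\cos z+z\sin z}{\sin z-z\cos z}.$$

The denominator of $H$ is $(\pi/2)^{1/2}z^{3/2}J_{3/2}(z)$. By Lommel's theorem, $J_\nu$ has only real zeros when $\nu>-1$ (Watson 1944, Sec. 15.25). Thus the poles of $H$ are $0$ and the points $\pm y_j$.

The pole of $H$ at $\pm y_j$ is simple, with residue $1+y_j^{-2}$. Near zero,

$$H(z)=3z^{-3}+\tfrac95z^{-1}+O(z),\qquad G(z)=x^2-\tfrac13x^4z^2+O(z^4).$$

Hence $GH$ has residue $\frac95x^2-x^4$ at zero.

Integrate $GH$ around the square with vertices $m\pi(\pm1\pm i)$, where $m$ is a large integer. On this contour, $|\cos z|\ge\frac14e^{|\mathrm{Im}\,z|}$ and $|\sin z|\le e^{|\mathrm{Im}\,z|}$. Since

$$H(z)\pm i=\frac{e^{\pm iz}(1\mp iz)}{\sin z-z\cos z},$$

we have $H=-i+O(e^{-2|\mathrm{Im}\,z|})$ on the upper half of the contour and $H=i+O(e^{-2|\mathrm{Im}\,z|})$ on the lower half.

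Also $|G(z)|\le e^{2|\mathrm{Im}\,z|}/|z|^2$. Replacing $H$ by $-i$ and $i$ on the two halves therefore changes the integral by $O(1/m)$. As $G$ is entire, each half may then be deformed to the real axis, giving

$$\frac1{2\pi i}\oint GH\,dz=\frac1\pi\int_{-m\pi}^{m\pi}G(t)\,dt+O(1/m)\longrightarrow|x| .$$

The residue theorem now yields (A.1).

## APPENDIX B: PROOF OF LEMMA 3

Put $b_j=(2c_j)^{1/2}|\tilde\psi(2\varepsilon y_j)|$. Since $\tilde\psi$ decreases faster than any power,

$$\sum b_j=O(\varepsilon^{-1}),\qquad\sum b_j^2=O(\varepsilon^{-1}),\qquad\sum y_jb_j=O(\varepsilon^{-2}).\tag{B.1}$$

Let $r(x)=\frac12\sum b_j^2\cos(2y_jx)$. The series (A.1) converges uniformly, $\phi_\varepsilon$ vanishes outside $[-\varepsilon,\varepsilon]$, and $\tilde\phi=\tilde\psi^2$. Convolving (A.1) with $\frac12(\phi_\varepsilon)''$ therefore gives

$$r(x)=C_D+\phi_\varepsilon(x)+6x^2,\qquad|x|\le1-\varepsilon,\tag{B.2}$$

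where $C_D=-\frac95+6\int t^2\phi_\varepsilon(t)\,dt$.

Next let

$$Z(x)=\sum_j\eta_jb_j\sin(2y_jx),\qquad\eta_j=\pm1 .$$

We select the signs by the random method of Salem and Zygmund (1954). For independent symmetric signs, Hoeffding's (1963) inequality and (B.1) give, for each $x$,

$$\Pr\{|Z(x)|>D^{7/8}\}\le2\exp\left(-\frac{D^{7/4}}{2\sum b_j^2}\right)\le2\exp(-c'D^{1/4}),$$

where $c'>0$ is a constant.

A grid of spacing $\varepsilon^2$ on $[-D,D]$ has $O(D^4)$ points. For large $D$, some choice of signs therefore makes $|Z|\le D^{7/8}$ at every grid point. Fix these signs. By (B.1), $\sup|Z'|=O(\varepsilon^{-2})$, so $|Z|\le D^{7/8}+O(1)$ throughout $[-D,D]$.

Fix an even, infinitely differentiable function $a$ that vanishes outside $[-\frac14,\frac14]$ and has $R(a)=1$. Define

$$v(x)=D^{-1/2}a(x/D)Z(x).$$

This function is odd and continuous, has the required support, and is $O(D^{3/8})$. Its autocorrelation is

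$$\gamma_v(x)=\int a(u)\,a(u+x/D)\,Z(Du)\,Z(Du+x)\,du .$$

Expand the product of the two absolutely convergent series, using

$$2\sin(2y_jDu)\sin\{2y_l(Du+x)\}=\cos\{2(y_l-y_j)Du+2y_lx\}-\cos\{2(y_l+y_j)Du+2y_lx\}.$$

The first cosine, summed over the terms with $j=l$, contributes exactly $\gamma_a(x/D)\,r(x)$.

Every other cosine has frequency at least $\pi D$ in absolute value as a function of $u$, because the $y_j$ are at least $\pi/2$ apart. Five integrations by parts show that its integral against $a(u)a(u+x/D)$ is $O(D^{-5})$, uniformly in $j$, $l$, and $x$. By (B.1), these terms total $O(\varepsilon^{-2}D^{-5})=O(D^{-2})$. Hence

$$\gamma_v(x)=\gamma_a(x/D)\,r(x)+O(D^{-2}).$$

Finally, $\gamma_a$ is smooth and even with $\gamma_a(0)=1$, so $\gamma_a(x/D)=1+O(x^2/D^2)$. Since $x^2\phi_\varepsilon(x)=O(\varepsilon)$, equation (B.2) shows that $x^2r(x)$ is uniformly bounded for $|x|\le1-\varepsilon$. On that interval, therefore, $\gamma_v(x)=r(x)+O(D^{-2})$. With (B.2), this is (6.1). ∎
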